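\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Sharp $n^{-2/3}$ Rate for Neural Stochastic Gradient Descent-Ascent on Conditional Moment Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu et al.\ (2024) showed that the mean-field limit of neural stochastic gradient descent-ascent (SGDA) on linear conditional moment equations converges at rate $O(T^{-1}+\alpha^{-1})$, where $T$ is time and $\alpha$ is the output scale. We determine how much of this rate survives when the algorithm makes one pass over $n$ samples. For polynomially large width and scale, the worst-case squared residual under the best tuning is of order $n^{-2/3}$. The lower bound holds with constant probability on a single model with a binary treatment and a binary instrument. It covers every step-size schedule below an absolute constant, every regularization level in $[0,1]$, and every averaging rule fixed in advance. In the linearized limit it extends to unequal step sizes. The matching upper bound holds under realizability and closedness, with no projection and no eigenvalue condition, and improves the $n^{-1/2}$ rate of saddle-point analyses. As a consequence, SGDA can consistently use an instrument of strength $s$ if and only if $ns^3\to\infty$, whereas the classical estimator needs only $ns^2\to\infty$.
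\end{abstract}

\section{Introduction}

Many problems in econometrics and reinforcement learning ask for a function $f$ satisfying $\E[\Phi(f)\mid Z]=0$, where the random functional $\Phi$ is affine in $f$. The squared residual
\[
J(f)=\tfrac12\,\E\bigl[\E[\Phi(f)\mid Z]^2\bigr]
\]
has a conditional expectation inside a square, so one sample does not give an unbiased gradient. The usual remedy is to add a dual function $g$ and run stochastic gradient descent-ascent (SGDA) on
\begin{equation}\label{eq:obj}
\min_f\max_g\ \E\Bigl[g(Z)\Phi(f)-\tfrac12g(Z)^2+\tfrac\lambda2f(W)^2\Bigr].
\end{equation}

\citet{zhu} study this method when $f$ and $g$ are two-layer networks with output scale $\alpha$. They prove that its continuous-time, infinite-width limit has error $O(T^{-1}+\alpha^{-1})$ by time $T$. With $n$ samples and step size $\epsilon$, SGDA covers time $T=n\epsilon$. Their rate therefore suggests an error near $1/n$, provided that the step size can be kept constant, as it can for least squares. However, their comparison of SGDA with its limit loses a factor exponential in $T$ and reaches only $T\lesssim\log n$. This leaves two questions.
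\begin{itemize}
\item Up to what time does the stochastic algorithm inherit the $1/T$ rate?
\item Can a better schedule, regularization or averaging take it further?
\end{itemize}

We show that the rate persists up to $T\asymp\epsilon^{-2}$, which gives $J\lesssim n^{-2/3}$ (Theorem \ref{th:upper}), and that none of these changes improves the exponent (Theorem \ref{th:lower}). In the linearized limit, the same barrier holds for a faster dual player. It also holds for an arbitrary primal schedule when the dual steps are constant or decay polynomially, up to a logarithm for $1/k$ steps (Theorem \ref{th:slow}).

The following heuristic explains the exponent. The dual function fluctuates with variance of order $\epsilon$. It multiplies the primal gradient, so $f$ performs a random walk with variance $\epsilon^3$ per step. A direction identified with strength $s$ is learned only if $n\epsilon\gtrsim s^{-2}$, and then the walk has variance $n\epsilon^3\gtrsim(ns^3)^{-2}$. At $s=n^{-1/3}$ that direction is lost, at a cost of $s^2=n^{-2/3}$ in $J$. The mean-field limit sets $\epsilon=0$ and does not see this effect.

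A proof must handle irregular schedules and must rule out cancellation by averaging. Moreover, for large steps the second moments of the iterates can be dominated by rare events. We therefore write the output as a linear combination of the labels. Its coefficients follow another SGDA recursion, run backward in time. The conditional variance of the output is a sum of squares along that recursion, and we bound it from below by a stopping argument.

\subsection{Related Works}

\noindent\textbf{Adversarial Estimation.}
With linear features, SGDA on \eqref{eq:obj} is the GTD2 algorithm of \citet{sutton}. Saddle-point analyses give the rate $n^{-1/2}$ for linear, kernel and wide neural models \citep{liu,dai,liao}. To our knowledge this was the best bound on $J$ for SGDA without an eigenvalue condition. \citet{dikkala} obtain fast statistical rates under closedness for the exact empirical saddle point. \citet{chen} obtain rates near $1/n$ for other streaming methods, assuming eigenvalue lower bounds.

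\medskip\noindent\textbf{Linear Stochastic Approximation.}
For least squares, averaged stochastic gradient descent achieves fast rates without strong convexity \citep{bach,dieuleveut}. Our upper bound borrows their idea of controlling the covariance of the iterates in operator norm. \citet{laksh} give instance-dependent $1/n$ bounds for general linear recursions. The closest antecedent of our mechanism is in \citet{mou}, who show that a constant step size adds a correction to the asymptotic covariance of the average. Their result concerns a fixed problem and step size, while ours is a finite-sample lower bound over schedules. \citet{raj} give $1/n$ rates for gradient TD learning that do not involve the strong-convexity parameter. For the iterations covered by Theorem \ref{th:slow}, any such rate must involve some other measure of conditioning.

\medskip\noindent\textbf{Lower Bounds in Minimax Optimization.}
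\citet{ha} proves tight lower bounds for two-timescale SGDA on nonconvex-P\L{} games. \citet{mourrat} construct oscillating mean-field Langevin descent-ascent flows. In our examples the objective is a convex-concave quadratic, the noiseless dynamics converge, and the obstruction is the ordinary sampling noise of the model.

\section{Preliminaries}

\subsection{Functional Conditional Moment Equations}
An observation determines an instrument $Z$, a point $W$ in the domain of $f$, a scalar $Y$, and a signed measure $m$ on that domain. The residual functional is $\Phi(f)=Y-\int f\,\rd m$. In instrumental variable regression, $W=X$ is the treatment and $m=\delta_X$.

\subsection{Two Instrumental Variable Models}
Let $s\in(0,1)$, and let $Z_1,Z_2$ be independent uniform signs. Let $X\in\{\pm1\}$ satisfy $\E[X\mid Z_1,Z_2]=sZ_1$. Put $Y=X+\xi$, where $\xi$ is a uniform sign independent of everything else. The two models differ in the instrument:
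\[
\cD_s:\ Z=Z_1,\qquad\qquad \cD_s':\ Z=(sZ_1,Z_2).
\]
We write a function on $\{\pm1\}$ as $f(x)=f^0+f^1x$, call $f^1$ its slope, and set $\|f\|^2=(f^0)^2+(f^1)^2$. In both models,
\begin{equation}\label{eq:J}
J(f)=\tfrac12(f^0)^2+\tfrac12s^2(f^1-1)^2 .
\end{equation}

\subsection{Neural Networks and Tangent Features}
We use the architecture that \citet{zhu} give as their example:
\[
f(w)=\frac\alpha N\sum_{i=1}^N\phi(w;\theta^i),\qquad
\phi(w;\theta)=\tanh(\beta)\operatorname{sigmoid}\bigl(\tilde\theta^\top(w,1)\bigr),\quad\theta=(\beta,\tilde\theta).
\]
The dual network has the same form, with neurons $\psi(z;\omega^i)$. All parameters start as independent standard Gaussians. The tangent features $\varphi(w)=\nabla_\theta\phi(w;\cdot)$ and $\chi(z)=\nabla_\omega\psi(z;\cdot)$ lie in the Gaussian $L^2$ spaces of vector fields. Their kernels are $K_f(w,w')=\ip{\varphi(w)}{\varphi(w')}$ and $K_g(z,z')=\ip{\chi(z)}{\chi(z')}$.

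For bounded inputs, the first two parameter derivatives of a neuron are bounded, and all mixed derivatives grow at most polynomially in the parameter. In particular, $\varphi$ and $\chi$ are smooth Hilbert-valued maps.

\section{Algorithms}

\noindent\textbf{Stochastic Gradient Descent-Ascent.}
Step $k=0,\dots,n-1$ draws a fresh observation $(z_k,w_k,y_k,m_k)$ and sets
\begin{equation}\label{eq:sgda}
\begin{aligned}
\theta^i_{k+1}&=\theta^i_k+\frac{\gamma_k\epsilon_k}\alpha\Bigl[g_k(z_k)\int\nabla_\theta\phi(\cdot;\theta^i_k)\,\rd m_k-\lambda f_k(w_k)\nabla_\theta\phi(w_k;\theta_k^i)\Bigr],\\
\omega^i_{k+1}&=\omega^i_k+\frac{\epsilon_k}\alpha\Bigl[y_k-\int f_k\,\rd m_k-g_k(z_k)\Bigr]\nabla_\omega\psi(z_k;\omega^i_k).
\end{aligned}
\end{equation}
The case $\gamma_k=1$, $\epsilon_k=\epsilon$ is the algorithm of \citet{zhu}, with their choice $\eta=\alpha^{-2}$. The output is $\bar f=\sum_{k=0}^n\pi_kf_k$, which includes the last iterate and all weighted averages.

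A \emph{tuning} is a choice of $(\epsilon_k)$, $(\gamma_k)$, $\lambda$ and $(\pi_k)$. It may depend on $n$ and on the data distribution, but not on the sample or the initialization.

\medskip\noindent\textbf{Linearized Limit.}
Put $\varphi_k=\int\varphi\,\rd m_k$ and $\chi_k=\chi(z_k)$. Starting from $u_0=0$ and $v_0=0$, define
\begin{equation}\label{eq:lin}
\begin{aligned}
u_{k+1}&=u_k+\gamma_k\epsilon_k\bigl[\ip{v_k}{\chi_k}\varphi_k-\lambda\ip{u_k}{\varphi(w_k)}\varphi(w_k)\bigr],\\
v_{k+1}&=v_k+\epsilon_k\bigl[y_k-\ip{u_k}{\varphi_k}-\ip{v_k}{\chi_k}\bigr]\chi_k .
\end{aligned}
\end{equation}
Let $\hat f_k=\ip{u_k}{\varphi(\cdot)}$ and $\hat f=\sum_k\pi_k\hat f_k$. We abbreviate \eqref{eq:lin} as
\[
(u_{k+1},v_{k+1})=A_k(u_k,v_k)+\epsilon_ky_k(0,\chi_k),
\]
and write $\Pi_{j,k}=A_{k-1}\cdots A_{j+1}$ for $j<k$.

\section{Main Results}

We state the assumptions in \S\ref{sec:asp} and compare \eqref{eq:sgda} with \eqref{eq:lin} in \S\ref{sec:lin}. The lower bounds are in \S\ref{sec:low} and the upper bound is in \S\ref{sec:up}. Constants $c,C>0$ may change between lines. They are absolute in statements about $\cD_s$ and $\cD_s'$, and otherwise depend only on $B$ and $d$ below.

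\subsection{Assumptions}\label{sec:asp}
\begin{assumption}[Boundedness]\label{as:b}
The inputs of $f$ and $g$ lie in centered balls of radius $B$ and dimension at most $d$. Also, $|Y|\le B$ and $\|m\|_{\rm TV}\le B$.
\end{assumption}
\begin{assumption}[Realizability]\label{as:r}
There is $u^*$ with $\|u^*\|\le B$ and $J(\ip{u^*}{\varphi(\cdot)})=0$.
\end{assumption}
\begin{assumption}[Closedness]\label{as:c}
There is a linear operator $H$ with $\|H\|\le B$ such that $\E[\ip u{\int\varphi\,\rd m}\mid Z]=\ip{Hu}{\chi(Z)}$ for all $u$.
\end{assumption}

The proof of \citet{zhu} represents the solution by a parameter distribution with finite chi-square divergence from the initialization. By the Gaussian Poincar\'e inequality, such a representation gives Assumption \ref{as:r}. Closedness is standard in adversarial estimation \citep{dikkala}, but \citet{zhu} do not assume it. We use it to bound $J$ without regularization. Our hard instances satisfy all three assumptions.

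\begin{lemma}\label{lem:ex}
For all sufficiently small $s$, both $\cD_s$ and $\cD_s'$ satisfy Assumptions \ref{as:b}--\ref{as:c} with absolute $B$ and $d$. On $\{\pm1\}$, both kernels equal $\kappa_0+\kappa_1xx'$ with absolute $\kappa_0,\kappa_1>0$. On the support of $Z$ in $\cD_s'$,
\[
K_g(z,z')=\sum_{l=0}^3\tilde\kappa_le_l(z)e_l(z'),\qquad(e_0,e_1,e_2,e_3)=(1,Z_1,Z_2,Z_1Z_2),
\]
where $\tilde\kappa_0\asymp\tilde\kappa_2\asymp1$ and $\tilde\kappa_1\asymp s^2$.
\end{lemma}
\begin{proof}This is proved in \S\ref{app:supp}.\end{proof}

\subsection{Convergence of SGDA to the Linearized Limit}\label{sec:lin}
The guarantee of \citet{zhu} improves with $\alpha$, and we work in the range
\begin{equation}\label{eq:wide}
\alpha\ge n^{33},\qquad N\ge n^{68}\alpha^2 .
\end{equation}
These exponents are not optimized. Linearization at large output scale is the lazy training principle of \citet{chizat}. The next proposition avoids an exponential loss in time by using a fractional moment of the products $\Pi_{j,k}$.

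\begin{proposition}[Linearization]\label{prop:lin}
Let Assumption \ref{as:b} hold, with $\gamma_k=1$ and $\epsilon_k,\lambda\in[0,1]$. Suppose that $\E\|\Pi_{j,k}\be\|^{1/2}\le Cn$ for all $j<k\le n$ and all $\be\in\{(\varphi_j,0),(\varphi(w_j),0),(0,\chi_j)\}$. Then, under \eqref{eq:wide}, $\max_{k\le n}\|f_k-\hat f_k\|_\infty\le n^{-2}$ with probability at least $1-C/n$.
\end{proposition}
\begin{proof}This is proved in \S\ref{app:lin}.\end{proof}

\subsection{Lower Bounds}\label{sec:low}
Let $\epsilon_*$ and $s_*$ be small absolute constants, fixed in the proofs. A tuning is \emph{admissible} if
\[
\epsilon_k\in[0,\epsilon_*],\qquad\gamma_k\equiv\gamma\in(0,1],\qquad\lambda\in[0,1],\qquad\sum_k|\pi_k|\le1 .
\]
The schedule need not be monotone, and the weights may be negative.

\begin{theorem}[Lower Bound for Every Schedule]\label{th:lower}
Let $s\in(0,s_*]$ and $\tau\in[1/2,1]$. On $\cD_s$, every admissible tuning satisfies
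\begin{equation}\label{eq:lower}
\Prob\Bigl(|\hat f^1-\tau|\ge c\min\Bigl\{1,\frac1{ns^3}\Bigr\}\Bigr)\ge c .
\end{equation}
If $\gamma=1$, \eqref{eq:wide} holds and $n\ge C$, then the network output $\bar f$ satisfies the same inequality. In particular, for $s=n^{-1/3}$,
\[
\Prob\bigl(J(\bar f)\ge c\,n^{-2/3}\bigr)\ge c .
\]
\end{theorem}
\begin{proof}This is proved in \S\ref{app:lower}.\end{proof}

For each $n$, one distribution defeats all admissible tunings, so knowing the distribution does not help. By conditioning, the theorem also covers an iterate drawn at random independently of the run. Discreteness of the model is inessential. For fixed $n,\alpha,N$ and tuning, the output is continuous in the data, so \eqref{eq:lower} survives a sufficiently small blurring of the inputs, with a smaller $c$.

The obstruction also applies to the regularized target. For $\lambda=s^2=n^{-2/3}$, the primal solution $f^*$ of \eqref{eq:obj} has slope $1/2$. Taking $\tau=1/2$ gives $\lambda\|\bar f-f^*\|^2\ge cn^{-2/3}$ with constant probability. This is the primal part of the potential that \citet{zhu} bound by $O(T^{-1}+\alpha^{-1})$ for their flow.

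Theorem \ref{th:lower} does not cover a dual player that is slower than the primal player. The next result does.

\begin{theorem}[Lower Bound for Arbitrary Primal Steps]\label{th:slow}
Let $n\ge C$ and $\Lambda\ge1$. Suppose that $\epsilon_k\in(0,\epsilon_*]$ is nonincreasing and that $\sum_{i<k}\epsilon_i\le\Lambda n\epsilon_k$ for all $k<n$. Put $s=(\Lambda n^2)^{-1/6}$. Then on $\cD_s'$, for all $\gamma_k\ge0$, all $\lambda\ge0$ and all real weights $\pi_k$,
\[
\E J(\hat f)\ge c\,\Lambda^{-1/3}n^{-2/3}.
\]
\end{theorem}
\begin{proof}This is proved in \S\ref{app:slow}.\end{proof}

For $\epsilon_k\propto(k+k_0)^{-p}$ with $p\in[0,1]$ and $k_0\ge1$, one can take $\Lambda=\min\{(1-p)^{-1},1+\log n\}$.

\subsection{A Matching Upper Bound}\label{sec:up}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma=\E[\chi(Z)\otimes\chi(Z)]$. Define the effective dimension $\cN(T)=\sum_i\min\{1,T\sigma_i\}$.

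\begin{theorem}[Upper Bound]\label{th:upper}
Let Assumptions \ref{as:b}--\ref{as:c} hold. Take $\lambda=0$, $\gamma_k=1$ and $\epsilon_k=\epsilon\le cn^{-1/3}$, and average the iterates $0,\dots,n-1$ uniformly. Then, with $T=n\epsilon$,
\begin{equation}\label{eq:upper}
\E J(\hat f)\le C\Bigl(\frac1T+\frac{\cN(T)}n\Bigr).
\end{equation}
If $\epsilon=cn^{-1/3}$ and \eqref{eq:wide} holds, then for every $\delta\in(0,1)$ the network output satisfies $J(\bar f)\le C\delta^{-1}n^{-2/3}$ with probability at least $1-\delta-C/n$.
\end{theorem}
\begin{proof}This is proved in \S\ref{app:upper}.\end{proof}

Theorems \ref{th:lower} and \ref{th:upper}, with Lemma \ref{lem:ex}, show that $n^{-2/3}$ is the exact worst-case order on this class. Inequality \eqref{eq:upper} holds for any bounded features in Hilbert spaces, with constants depending only on $B$ and the feature bound.

\section{Applications}

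\subsection{Application 1: Weak Instruments}
On $\cD_s$, the Wald estimator $\sum z_ky_k/\sum z_kx_k$ of the slope has error $\sum z_k\xi_k/\sum z_kx_k$. This is $O_{\Prob}(1/(s\sqrt n))$ when $ns^2\to\infty$, in line with the weak-instrument scale $s\asymp n^{-1/2}$ of \citet{staiger}. SGDA has a different threshold.

\begin{corollary}
Let $s=s_n\to0$, $\gamma=1$, and let \eqref{eq:wide} hold. On $\cD_s$, some sequence of admissible tunings gives $\bar f^1\to1$ in probability if and only if $ns^3\to\infty$. If $ns^2\to\infty$ and $ns^4\to0$, no such sequence attains the rate of the Wald estimator.
\end{corollary}
\begin{proof}
Theorem \ref{th:upper} and \eqref{eq:J} give $(\bar f^1-1)^2=O_{\Prob}((ns^3)^{-2/3})$, which proves sufficiency. The other claims follow from Theorem \ref{th:lower} with $\tau=1$.
\end{proof}

\subsection{Application 2: Policy Evaluation}
Consider independent transitions $(Z,Y,Z')$ with reward $Y$ and discount factor $\vartheta\in[0,1)$. Here $m=\delta_Z-\vartheta\delta_{Z'}$, and $2J$ is the mean squared Bellman error.

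\begin{corollary}
Suppose that Assumptions \ref{as:b} and \ref{as:r} hold, and that $\E[\ip u{\varphi(Z')}\mid Z]=\ip{H_0u}{\varphi(Z)}$ for an operator with $\|H_0\|\le B$. Under \eqref{eq:wide}, averaged neural GTD2 with step size $cn^{-1/3}$ has mean squared Bellman error $O_{\Prob}(n^{-2/3})$, for any law of $Z$.
\end{corollary}
\begin{proof}
Since $\chi=\varphi$, Assumption \ref{as:c} holds with $H=I-\vartheta H_0$ and constant $B+1$. Apply Theorem \ref{th:upper}.
\end{proof}

\section{Conclusion}
At large output scale, the $1/T$ rate of the mean-field flow becomes $n^{-2/3}$ for the stochastic algorithm, and step sizes, regularization and averaging of the kinds studied here cannot improve it. The cause is the noise that the dual iterate passes to the primal player. Our lower bounds do not cover bounded $\alpha$, several passes over the data, or data-dependent tuning such as selecting the best iterate in hindsight.

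\appendix
\section{Proof of Main Results}

\subsection{The Backward Recursion}\label{app:back}
In \S\ref{app:back}--\ref{app:slow}, we number the data and dual step sizes backward: $x_j,z_j,\xi_j,\epsilon_j$ refer to step $n-1-j$ of the algorithm. Let $\cF_j$ be generated by $(x_i,z_i)_{i<j}$.

\begin{lemma}\label{lem:back}
On $\cD_s$ or $\cD_s'$, there are $\cF_j$-measurable functions $F_j,G_j$ with $G_0=0$ and
\begin{align}
G_{j+1}&=G_j+\epsilon_j\bigl(F_j(x_j)-G_j(z_j)\bigr)K_g(z_j,\cdot),\label{eq:G}\\
\hat f^1&=R+\sum_{j<n}\epsilon_jG_j(z_j)\xi_j,\qquad R=\sum_{j<n}\epsilon_jG_j(z_j)x_j.\label{eq:rep}
\end{align}
If $\gamma_k\equiv\gamma$ and $\rho_j=\gamma\kappa_1\pi_{n-j}$, then $F_0(x)=\rho_0x$ and
\begin{equation}\label{eq:F}
F_{j+1}(x)=F_j(x)-\gamma\epsilon_j\bigl(G_j(z_j)+\lambda F_j(x_j)\bigr)K_f(x_j,x)+\rho_{j+1}x .
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell=(\varphi(1)-\varphi(-1))/2$, so that $\hat f_k^1=\ip\ell{u_k}$ and $\ip\ell{\varphi(x)}=\kappa_1x$. In the forward numbering, set
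\[
(p_n,q_n)=(\pi_n\ell,0),\qquad(p_k,q_k)=A_k^*(p_{k+1},q_{k+1})+(\pi_k\ell,0).
\]
Expanding \eqref{eq:lin} gives $\hat f^1=\sum_k\epsilon_ky_k\ip{q_{k+1}}{\chi_k}$. Also,
\[
A_k^*(p,q)=\bigl(p-\epsilon_k[\ip q{\chi_k}+\lambda\gamma_k\ip p{\varphi_k}]\varphi_k,\ \ q+\epsilon_k[\gamma_k\ip p{\varphi_k}-\ip q{\chi_k}]\chi_k\bigr).
\]
Take $F_j=\gamma_{n-1-j}\ip{p_{n-j}}{\varphi(\cdot)}$ and $G_j=\ip{q_{n-j}}{\chi(\cdot)}$, with $\gamma_{-1}=\gamma_0$.
\end{proof}

Put $Q_k=\sum_{j<k}\epsilon_j^2G_j(z_j)^2$ and $Q=Q_n$. Given $\cF_n$, the slope $\hat f^1$ has mean $R$ and variance $Q$.

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}
Identify $S=(F,G)$ with $(F^0,F^1,G^0,G^1)\in\mathbb R^4$, with Euclidean norm $|S|$. Define
\[
\nu=\lambda+s^2,\qquad a=F^1-\gamma sG^1,\qquad b=(F^0,G^0,G^1),
\]
\[
V(b)=\frac{(F^0)^2}{\gamma\kappa_0}+\frac{(G^0)^2-F^0G^0/2}{\kappa_0}+\frac{(G^1)^2}{\kappa_1},\qquad U=\frac{a^2}{\gamma\kappa_1}+\nu V .
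\]
The form $V$ is positive definite because $\gamma\le1$. Its cross term is the usual device from hypocoercivity \citep{villani}. The constants $c,C$ below do not depend on $\epsilon_*$ or $s_*$ once these are small.

\begin{lemma}\label{lem:step}
Let $\Delta$ denote the increment over one step of \eqref{eq:G} and \eqref{eq:F} on $\cD_s$, from a fixed state $S$, with step size $\epsilon\le\epsilon_*$ and without the forcing term $\rho_{j+1}x$. Then
\begin{gather}
\E\Delta a=-\gamma\kappa_1\epsilon\nu F^1,\qquad|\Delta a+\gamma\kappa_1\epsilon G(z)x|\le C\gamma\epsilon\sqrt\nu\,|S|,\label{eq:a}\\
\nabla V\cdot\E\Delta b\le\epsilon\bigl(-\tfrac14|b|^2+s^2(F^1)^2\bigr),\qquad V(\Delta b)\le C\epsilon^2|S|^2,\label{eq:V}\\
\E\Delta U\le-\tfrac18\epsilon\nu|S|^2+C\epsilon^2\|G\|^2.\label{eq:U}
\end{gather}
\end{lemma}
\begin{proof}
The increments are
\begin{align*}
(\Delta F^0,\Delta F^1)&=-\gamma\epsilon\bigl(G(z)+\lambda F(x)\bigr)(\kappa_0,\kappa_1x),\\
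(\Delta G^0,\Delta G^1)&=\epsilon\bigl(F(x)-G(z)\bigr)(\kappa_0,\kappa_1z).
\end{align*}
We have $\E x=\E z=0$, $\E xz=s$ and $\lambda,s\le\sqrt\nu$. This gives \eqref{eq:a} and the bound on $V(\Delta b)$. It also gives
\[
\epsilon^{-1}\nabla V\cdot\E\Delta b=-(2\lambda+\tfrac12)(F^0)^2-(2-\tfrac\gamma2)(G^0)^2+\tfrac{1+\gamma\lambda}2F^0G^0-2(G^1)^2+2sF^1G^1 .
\]
To obtain \eqref{eq:V}, use $|F^0G^0|\le(F^0)^2/4+(G^0)^2$ and $2sF^1G^1\le s^2(F^1)^2+(G^1)^2$. Finally, $-2aF^1\le-(F^1)^2+s^2(G^1)^2$. Hence
\[
\E\Delta U\le-\epsilon\nu(\tfrac14-s^2-C\epsilon)|S|^2+C\epsilon^2\|G\|^2,
\]
which implies \eqref{eq:U}.
\end{proof}

Put $q=\min\{1,(ns^3)^{-2}\}$. Given $\cF_n$, the variable $\hat f^1-\tau$ is a constant plus a Rademacher sum. Its second moment is $(R-\tau)^2+Q$, and its fourth moment is at most three times the square of this. By the Paley--Zygmund inequality, \eqref{eq:lower} follows once we rule out
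\begin{equation}\label{eq:contra}
\Prob\bigl((R-\tau)^2+Q>\delta q\bigr)\le\delta
\end{equation}
for a small absolute $\delta$, which is chosen last. Assume \eqref{eq:contra}.

\medskip\noindent\textbf{Step 1: an energy bound.}
Let $k_*$ be the first $k<n$ with $Q_k+\epsilon_k^2\|G_k\|^2>1$, or $n$ if there is none. This is a stopping time. We always have $G(z)^2\le2\|G\|^2$, and $G(z)^2\ge\|G\|^2$ for at least one sign $z$. Therefore
\[
Q_{k_*}\le2,\qquad\Prob(k_*<n)\le2\Prob(Q>1)\le2\delta,\qquad\E\sum_{j<k_*}\epsilon_j^2\|G_j\|^2=\E Q_{k_*}\le3\delta .
\]
The forcing $\rho_j$ changes only $a$, and it increases $\sqrt U$ by at most $\sqrt{\kappa_1}|\pi_{n-j}|$. So it multiplies $1+U$ by at most $1+C|\pi_{n-j}|$. The product of these factors is bounded, and $U_0\le\kappa_1$. Summing \eqref{eq:U} up to $k_*$ with Gronwall's inequality, and using $\nu\ge s^2$, gives
\begin{equation}\label{eq:energy}
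s^2\,\E\sum_{j<k_*}\epsilon_j|S_j|^2\le C .
\end{equation}

\medskip\noindent\textbf{Step 2: an accurate output requires a long backward trajectory.}
Let $R_*$ be the sum defining $R$, restricted to $j<k_*$. Then $R_*=s\sum_{j<k_*}\epsilon_jG_j^1+M$, where $M$ is a sum of martingale differences with $\E M^2\le3\delta$. Summing the recursion for $G^1$ gives
\[
G^1_{k_*}/\kappa_1=\sum_{j<k_*}\epsilon_j(sF^1_j-G^1_j)+M',
\]
where $M'$ is another such sum and $s^2\E M'^2\le C\epsilon_*$ by \eqref{eq:energy}. Since $V_0=0$, \eqref{eq:V} and \eqref{eq:energy} also give $s^2\E(G^1_{k_*})^2\le Cs^2\E V_{k_*}\le C(s_*^2+\epsilon_*)$. Thus
\[
\E\Bigl(R_*-s^2\sum_{j<k_*}\epsilon_jF_j^1\Bigr)^2\le C(\delta+\epsilon_*+s_*^2).
\]
By \eqref{eq:contra}, $R\ge1/4$ with probability at least $1-\delta$. Markov's inequality now shows that, for small $\delta,\epsilon_*,s_*$ and an absolute $C_1$, the event
\begin{equation}\label{eq:event}
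s^2\sum_{j<n}\epsilon_j|S_j|\ge\frac18,\qquad s^2\sum_{j<n}\epsilon_j|S_j|^2\le C_1
\end{equation}
has probability at least $1/2$.

\medskip\noindent\textbf{Step 3: a long trajectory has few samples per unit of time.}
Fix a small absolute $h>0$, and take $\epsilon_*\le h$. Split $\{0,\dots,n-1\}$ into consecutive blocks $I_1,I_2,\dots$, closing a block as soon as its step sizes sum to at least $h$. Every sum is at most $2h$, and only the last can be below $h$. For each block other than the last two, put
\[
k_i=\min I_i,\qquad L_i=|S_{k_i}|,\qquad n_i=|I_i|+|I_{i+1}|,\qquad\bar\rho_i=\sum_{j\in I_i\cup I_{i+1}}|\rho_{j+1}| .
\]
Then $\sum n_i\le2n$ and $\sum\bar\rho_i\le2\kappa_1$. Since $|S_{j+1}-S_j|\le C\epsilon_j|S_j|+|\rho_{j+1}|$, we have
\begin{equation}\label{eq:window}
|S_j-S_{k_i}|\le ChL_i+2\bar\rho_i\qquad(j\in I_i\cup I_{i+1}).
\end{equation}
Call such a block \emph{active} if $n_i\le ns^2$ and $\bar\rho_i\le hL_i$. This property is $\cF_{k_i}$-measurable.

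On the event \eqref{eq:event}, we bound the contributions of the blocks to $s^2\sum\epsilon_j|S_j|$.
\begin{itemize}
\item The last two blocks and those with $n_i>ns^2$ number at most $4s^{-2}$. By Cauchy--Schwarz they contribute at most $\sqrt{8hC_1}\le1/32$.
\item Blocks with $\bar\rho_i>hL_i$ contribute at most $Cs^2\sum\bar\rho_i\le1/32$, by \eqref{eq:window}.
\item An active block contributes at most $4hs^2L_i\le s^2L_i$.
\end{itemize}
Hence $\sum_{\rm active}L_i\ge1/(16s^2)$. Also $\sum_{\rm active}n_i^2\le2n^2s^2$. By Cauchy--Schwarz, on the event \eqref{eq:event},
\begin{equation}\label{eq:active}
\sum_{i\ \rm active}\frac{L_i^2}{n_i^2}\ge\frac1{512\,n^2s^6}\ge\frac q{512}.
\end{equation}

\medskip\noindent\textbf{Step 4: each active block produces variance.}
Let $Q^{(i)}=\sum_{k\in I_{i+1}}\epsilon_k^2G_k(z_k)^2$. We claim that, for some $c_h>0$ depending only on $h$, every active block satisfies
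\begin{equation}\label{eq:ball}
\Prob\bigl(Q^{(i)}\ge c_hL_i^2/n_i^2\mid\cF_{k_i}\bigr)\ge c_h .
\end{equation}
Condition on $\cF_{k_i}$. The case $L_i=0$ is trivial, so rescale the state and forcing to make $L_i=1$. For small $h$, \eqref{eq:window} gives $|S_j-S_{k_i}|\le1/12$ on both blocks. Fix $k\in I_{i+1}$, and put $D^2=\sum_{k_i\le j<k}\epsilon_j^2$, so that $h^2/n_i\le D^2\le1$. We first show that $\|G_k\|\ge cD$ with probability at least $c$.

If $\|G_{k_i}\|\ge1/4$, then $\|G_k\|\ge1/6$ surely. Otherwise $\|F_j\|-\|G_j\|\ge1/3$ on both blocks. Let $\zeta_j=S_{j+1}-\E[S_{j+1}\mid\cF_j]$, so that $|\zeta_j|\le C\epsilon_j$. By linearity,
\[
S_k-\E S_k=\sum_{k_i\le j<k}P_{j,k}\zeta_j
\]
with deterministic matrices $P_{j,k}=I+O(h)$. The $G$-component of $\zeta_j$ is the centered version of $\epsilon_j(\kappa_0r,\kappa_1rz_j)$, where $r=F_j(x_j)-G_j(z_j)$. Conditionally on $\cF_j$, Bessel's inequality gives $(\E r)^2+(\E rz_j)^2\le\E r^2$. Therefore
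\[
\operatorname{Var}(r)+\operatorname{Var}(rz_j)\ge\E r^2\ge(\|F_j\|-\|G_j\|)^2\ge1/9 .
\]
For small $h$, orthogonality of martingale differences gives $\E\|G_k-\E G_k\|^2\ge cD^2$. Azuma's inequality gives $\E\|G_k-\E G_k\|^4\le CD^4$. It follows that $\E\|G_k\|^4\le C(\E\|G_k\|^2)^2$, and the Paley--Zygmund inequality proves the assertion.

Since $z_k$ is a fresh sign, the event $\{G_k(z_k)^2\ge ch^2/n_i\}$ has probability at least $c$. Average the indicators of these events over $k\in I_{i+1}$, with weights proportional to $\epsilon_k^2$. The average lies in $[0,1]$ and has mean at least $c$, so it is at least $c/2$ with probability at least $c/2$. As $\sum_{k\in I_{i+1}}\epsilon_k^2\ge h^2/n_i$, this proves \eqref{eq:ball}.

\medskip\noindent\textbf{Step 5: the contradiction.}
Define recursively the $\cF_{k_i}$-measurable variables
\[
t_i=\min\Bigl\{\frac{L_i^2}{n_i^2}\mathbf 1\{i\text{ active}\},\ \frac q{512}-\sum_{i'<i}t_{i'}\Bigr\},
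\]
and put $Q'=\sum_it_i\mathbf 1\{Q^{(i)}\ge c_hL_i^2/n_i^2\}$. Then $0\le Q'\le q/512$ and $c_hQ'\le Q$. By \eqref{eq:active} and \eqref{eq:ball}, $\E Q'\ge c_hq/1024$. But \eqref{eq:contra} implies $\E Q'\le\delta q/c_h+\delta q/512$. These bounds are incompatible for small $\delta$, which proves \eqref{eq:lower}.

\medskip\noindent\textbf{Step 6: transfer to the network.}
Let $\gamma=1$. The operators $A_k$ preserve the span of $(\varphi(\pm1),0)$ and $(0,\chi(\pm1))$. On this span, use the coordinates $F=\ip u{\varphi(\cdot)}$ and $G=-\ip v{\chi(\cdot)}$. The Hilbert norm is then equivalent to $|S|$, and $A_k$ acts as the step in Lemma \ref{lem:step}. So Lemma \ref{lem:frac} verifies the hypothesis of Proposition \ref{prop:lin}. The resulting error $n^{-2}$ is negligible compared with $c\sqrt q\ge c/n$. Hence \eqref{eq:lower} holds for $\bar f$, and the claim about $J$ follows from \eqref{eq:J}.\qed

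\subsection{Proof of Theorem \ref{th:slow}}\label{app:slow}
Write $G_j=\sum_lG_j^le_l$, $\mu_j=\E F_j^1$ and $t_j=\sum_{i>j}\epsilon_i$. In the backward numbering, $\epsilon_j$ is nondecreasing and $t_j\le\Lambda n\epsilon_j$. We may assume $\tilde\kappa_1\le1$ and $2\tilde\kappa_2\epsilon_*\le1$.

By \eqref{eq:G}, $\E G^1_{j+1}=(1-\tilde\kappa_1\epsilon_j)\E G_j^1+\tilde\kappa_1\epsilon_js\mu_j$. Since $\E R=s\sum_j\epsilon_j\E G_j^1$, telescoping gives
\begin{equation}\label{eq:ER}
|\E R|=s^2\Bigl|\sum_j\epsilon_j\mu_j\Bigl(1-\prod_{i>j}(1-\tilde\kappa_1\epsilon_i)\Bigr)\Bigr|\le s^2\sum_j\epsilon_j|\mu_j|\min\{1,\tilde\kappa_1t_j\}.
\end{equation}
Because $Z_2$ is independent of $(X,Z_1)$, the coefficient $G^2_{j+1}$ has conditional mean $(1-\tilde\kappa_2\epsilon_j)G_j^2$. Conditioning further on $z_j$ shows that its conditional variance is at least $\tilde\kappa_2^2\epsilon_j^2(1-s^2)(F_j^1)^2$. Hence
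\[
\E Q\ge\sum_k\epsilon_k^2\,\E(G_k^2)^2\ge c\sum_j\epsilon_j^2\mu_j^2\sum_{k>j}\epsilon_k^2\prod_{j<i<k}(1-2\tilde\kappa_2\epsilon_i)\ge c\sum_j\epsilon_j^3\mu_j^2\min\{1,t_j\}.
\]
The last step uses $\epsilon_k\ge\epsilon_j$ and telescopes the inner sum. Now apply Cauchy--Schwarz to \eqref{eq:ER}, with $\min\{1,\tilde\kappa_1t\}^2\le\tilde\kappa_1t\min\{1,t\}$:
\[
(\E R)^2\le Cs^4\,\E Q\sum_j\frac{\tilde\kappa_1t_j}{\epsilon_j}\le Cs^6\Lambda n^2\,\E Q=C\,\E Q .
\]
By \eqref{eq:rep}, $\E(\hat f^1-1)^2\ge(\E R-1)^2+\E Q\ge c$. The theorem follows from \eqref{eq:J}.\qed

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}
We return to the forward numbering. Write $|b|_\Sigma=\|\Sigma^{1/2}b\|$. By Assumptions \ref{as:r} and \ref{as:c},
\[
\Gamma:=\E[\chi_k\otimes\varphi_k]=\Sigma H,\qquad2J(\ip u{\varphi(\cdot)})=|H(u-u^*)|_\Sigma^2 .
\]
Define $M(a,b)=(-\Gamma^*b,\Gamma a+\Sigma b)$, $P=I-\epsilon M$ and $\mathsf S_l=\epsilon\sum_{k<l}P^k$.

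\begin{lemma}\label{lem:det}
Let $\epsilon\le c$ and $l\le n$.
\begin{itemize}
\item[(i)] If $\be_k=(a_k,b_k)$ satisfies $\be_{k+1}=P\be_k+\epsilon(0,\Sigma^{1/2}q)$, then
\[
\|\be_l\|^2+\epsilon\sum_{k<l}|b_k|_\Sigma^2\le C(\|\be_0\|^2+l\epsilon\|q\|^2).
\]
The same holds with $P^*$ in place of $P$.
\item[(ii)] If $(a,b)=\mathsf S_l\be$, then $|Ha|_\Sigma^2+|b|_\Sigma^2\le CT\|\be\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $t=\Sigma^{1/2}q-\Sigma b$ and $D=\|q\|^2+|b|_\Sigma^2$, so that $\|t\|^2+\|\Gamma^*b\|^2\le CD$. One step sends $(a,b)$ to $(a+\epsilon\Gamma^*b,\ b+\epsilon(t-\Gamma a))$. Its increments satisfy
\begin{align*}
\Delta\|\be\|^2&\le-\epsilon|b|_\Sigma^2+\epsilon\|q\|^2+2\epsilon^2\|\Gamma a\|^2+C\epsilon^2D,\\
\Delta\ip b{\Gamma a}&=\epsilon\|\Gamma^*b\|^2+\epsilon\ip{t-\Gamma a}{\Gamma a+\epsilon\Gamma\Gamma^*b}\le-\tfrac\epsilon2\|\Gamma a\|^2+C\epsilon D .
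\end{align*}
Thus $\|\be\|^2+4\epsilon\ip b{\Gamma a}$, which is comparable to $\|\be\|^2$, increases by at most $-\frac\epsilon2|b|_\Sigma^2+2\epsilon\|q\|^2$. Sum over the steps. The map $(a,b)\mapsto(-a,b)$ conjugates $P$ to $P^*$.

(ii) By (i), $\|(a,b)\|\le CT\|\be\|$ and $\|M(a,b)\|=\|\be-P^l\be\|\le C\|\be\|$. Now use the identities $|b|_\Sigma^2=\ip{(a,b)}{M(a,b)}$ and $|Ha+b|_\Sigma^2=\ip{Ha+b}{\Gamma a+\Sigma b}$.
\end{proof}

\noindent\textbf{Step 1: stability up to time $\epsilon^{-2}$.}
The error $\be_k=(u_k-u^*,v_k)$ satisfies $\be_{k+1}=P\be_k+\epsilon(\zeta_k,\zeta_k')$. Here $\zeta_k$ and $\zeta_k'$ are the conditionally centered versions of $\ip{v_k}{\chi_k}\varphi_k$ and $r_k\chi_k$, where $r_k=y_k-\ip{u_k}{\varphi_k}-\ip{v_k}{\chi_k}$. Define the finite quantities
\[
\mathsf m=1+\max_{k\le n}\sup_{\|p\|\le1}\E\ip p{\be_k}^2,\qquad\mathsf G=\epsilon\sum_{k<n}\E|v_k|_\Sigma^2 .
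\]
The $k$-th observation is independent of $\be_k$, so given that observation, $r_k$ has second moment at most $C\mathsf m$. Therefore
\begin{equation}\label{eq:noise}
\E[\zeta_k'\otimes\zeta_k']\preceq C\mathsf m\Sigma,\qquad\epsilon^2\sum_k\E\|\zeta_k\|^2\le C\epsilon\mathsf G .
\end{equation}
Split $\be_k=(a_k,b_k)+(a_k',b_k')$, where
\[
(a_k,b_k)=P^k\be_0+\epsilon\sum_{j<k}P^{k-1-j}(\zeta_j,0),\qquad(a_k',b_k')=\epsilon\sum_{j<k}P^{k-1-j}(0,\zeta_j').
\]
Use orthogonality of martingale differences and Lemma \ref{lem:det}(i), first for $P$ and then for $P^*$:
\begin{gather}
\E\|(a_k,b_k)\|^2+\epsilon\sum_{j<n}\E|b_j|_\Sigma^2\le C(1+\epsilon\mathsf G),\notag\\
\E\ip p{(a_k',b_k')}^2\le C\epsilon\mathsf m\|p\|^2.\label{eq:iso}
\end{gather}
As $\operatorname{tr}\Sigma\le C$, \eqref{eq:iso} gives $\E|b_k'|_\Sigma^2\le C\epsilon\mathsf m$. Hence
\[
\mathsf m\le C(1+\epsilon\mathsf G+\epsilon\mathsf m),\qquad\mathsf G\le C(1+\epsilon\mathsf G+n\epsilon^2\mathsf m).
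\]
When $n\epsilon^3$ is a small enough constant, these inequalities imply $\mathsf m\le C$ and $\epsilon\mathsf G\le C$.

\medskip\noindent\textbf{Step 2: averaging.}
Bars denote averages over $k<n$. We have $T(\bar a,\bar b)=\mathsf S_n\be_0+\epsilon\sum_j\mathsf S_{n-1-j}(\zeta_j,0)$. So Lemma \ref{lem:det}(ii) and \eqref{eq:noise} give $\E|H\bar a|_\Sigma^2\le C/T$.

Let $q_i$ be orthonormal eigenvectors of $\Sigma$, and let $b_{l,i}$ be the second component of $\mathsf S_l(0,\Sigma^{1/2}q_i)$. Since $(\bar a',\bar b')=n^{-1}\sum_j\mathsf S_{n-1-j}(0,\zeta_j')$, \eqref{eq:noise} gives
\[
\E|\bar b'|_\Sigma^2\le\frac C{n^2}\sum_i\sum_{l<n}|b_{l,i}|_\Sigma^2\le\frac{C\cN(T)}n .
\]
Indeed, the inner sum is at most $Cn$ by part (i) of the lemma, and at most $CnT\sigma_i$ by part (ii).

Next, summing the recursion for $b_k'$ gives $\Sigma(H\bar a'+\bar b')=-b_n'/T+n^{-1}\sum_j\zeta_j'$. Put $\beta_i=\E\ip{q_i}{H\bar a'+\bar b'}^2$. This identity, \eqref{eq:noise} and \eqref{eq:iso} give $\sigma_i^2\beta_i\le C(T^{-1}+\sigma_i)/n$. Directly from \eqref{eq:iso}, we also have $\beta_i\le C\epsilon=CT/n$. Use the first bound when $T\sigma_i\ge1$ and the second otherwise:
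\[
\E|H\bar a'+\bar b'|_\Sigma^2=\sum_i\sigma_i\beta_i\le\frac{C\cN(T)}n .
\]
Since $2J(\hat f)=|H\bar a+H\bar a'|_\Sigma^2$, this proves \eqref{eq:upper}.

\medskip\noindent\textbf{Step 3: transfer to the network.}
For $\epsilon=cn^{-1/3}$, \eqref{eq:upper} and Lemma \ref{lem:dim} give $\E J(\hat f)\le Cn^{-2/3}$. By \eqref{eq:noise}, Step 1 also gives $\E\|\be_k\|^2\le C(1+n\epsilon^2)$. That argument applies equally with $Y=0$, $u^*=0$ and any bounded starting point, so the hypothesis of Proposition \ref{prop:lin} holds. Thus $J(\bar f)\le2J(\hat f)+Cn^{-4}$ with probability at least $1-C/n$. Markov's inequality completes the proof.\qed

\section{Linearized Limit of Neural Networks}\label{app:lin}
We prove Proposition \ref{prop:lin}, and may assume that $n$ is large. By Markov's inequality and a union bound, all the vectors $\Pi_{j,k}\be$ in the hypothesis have norm at most $n^8$, with probability at least $1-C/n$.

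Let $K_f^N(w,w')=N^{-1}\sum_i\nabla_\theta\phi(w;\theta_0^i)^\top\nabla_\theta\phi(w';\theta^i_0)$, and define $K_g^N$ similarly. Each of $f_0/\alpha$, $g_0/\alpha$, $K_f^N-K_f$ and $K_g^N-K_g$ is an average of $N$ independent centered functions. On a cube containing the inputs, these functions have bounded second moments in the Sobolev norm of order $d+1$. By the Sobolev embedding, each average has expected supremum at most $C/\sqrt N$. So with probability at least $1-C/n$, the suprema of $|f_0|$, $|g_0|$, $|K_f^N-K_f|$ and $|K_g^N-K_g|$ are all at most $n\alpha/\sqrt N\le n^{-33}$. We work on these two events.

Write \eqref{eq:sgda} as
\[
\theta^i_{k+1}=\theta_k^i+\alpha^{-1}\int\nabla_\theta\phi(\cdot;\theta_k^i)\,\rd\mathsf a_k,\qquad\omega^i_{k+1}=\omega_k^i+\alpha^{-1}\int\nabla_\omega\psi(\cdot;\omega_k^i)\,\rd\mathsf b_k,
\]
where
\[
\mathsf a_k=\epsilon_k\bigl(g_k(z_k)m_k-\lambda f_k(w_k)\delta_{w_k}\bigr),\qquad\mathsf b_k=\epsilon_k\Bigl(y_k-\int f_k\,\rd m_k-g_k(z_k)\Bigr)\delta_{z_k}.
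\]
Define
\[
\Theta_k=\sum_{j<k}(\|\mathsf a_j\|_{\rm TV}+\|\mathsf b_j\|_{\rm TV}),\qquad\tilde u_k=\sum_{j<k}\int\varphi\,\rd\mathsf a_j,\qquad\tilde v_k=\sum_{j<k}\int\chi\,\rd\mathsf b_j .
\]
Up to step $k$, every parameter moves by at most $C\Theta_k/\alpha$. The neurons have bounded gradients and Hessians, so for $j<k$,
\[
f_{j+1}(w)-f_j(w)=\int K_f^N(w,\cdot)\,\rd\mathsf a_j+O(\|\mathsf a_j\|_{\rm TV}\Theta_k/\alpha),
\]
and likewise for $g$. Summing over $j$ gives
\[
E_k:=\|f_k-\ip{\tilde u_k}{\varphi(\cdot)}\|_\infty+\|g_k-\ip{\tilde v_k}{\chi(\cdot)}\|_\infty\le C(1+\Theta_k)^2n^{-33}.
\]
The pair $(\tilde u_k,\tilde v_k)$ obeys \eqref{eq:lin} with an added term at each step $j$. This term is a combination of $(\varphi_j,0)$, $(\varphi(w_j),0)$ and $(0,\chi_j)$ with coefficients $O(E_j)$. Therefore
\[
\|(\tilde u_k,\tilde v_k)-(u_k,v_k)\|\le Cn^8\sum_{j<k}E_j,\qquad\|(u_k,v_k)\|\le Cn^9 .
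\]
Suppose that $E_j\le n^{-12}$ for all $j<k$. Then $\|f_j\|_\infty+\|g_j\|_\infty\le Cn^9$ for these $j$. So $\Theta_k\le Cn^{10}$ and $E_k\le Cn^{-13}\le n^{-12}$. By induction this holds for all $k\le n$, and then $\|f_k-\hat f_k\|_\infty\le Cn^{-3}\le n^{-2}$.\qed

\section{Supporting Lemmas}\label{app:supp}

\begin{proof}[Proof of Lemma \ref{lem:ex}]
By Gaussian symmetry, each kernel is unchanged when one input coordinate changes sign in both arguments. So $K_g$ is diagonal in the characters $e_l$, with $\tilde\kappa_l=\|\E[e_l\chi(Z)]\|^2$. The same applies on $\{\pm1\}$.

The $\beta$-coordinate of $\chi(z)$ is $\tanh'(\beta)\operatorname{sigmoid}(\tilde\omega^\top(z,1))$. It is positive and, almost surely, strictly monotone in each input coordinate. This shows that $\kappa_0,\kappa_1>0$, and that $\tilde\kappa_0$ and $\tilde\kappa_2$ have positive limits as $s\to0$. The same coordinate shows that $s^{-1}\E[Z_1\chi(Z)]\to\E[\partial_1\chi(0,Z_2)]\ne0$. Hence $\tilde\kappa_1\asymp s^2$.

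Realizability holds with $u^*=(\varphi(1)-\varphi(-1))/(2\kappa_1)$. For $f=\ip u{\varphi(\cdot)}$ we have $\E[f(X)\mid Z]=f^0+sf^1Z_1$, with $\|f\|\le C\|u\|$. In $\cD_s'$, the character $e_l$ for $l=0,1$ is represented by the vector $\E[e_l\chi(Z)]/\tilde\kappa_l$, of norm $\tilde\kappa_l^{-1/2}$. So closedness holds with $\|H\|\le C(\tilde\kappa_0^{-1/2}+s\tilde\kappa_1^{-1/2})\le C$. For $\cD_s$, replace $\tilde\kappa_l$ by $\kappa_l$.
\end{proof}

The next lemma uses a homogeneous Lyapunov function of small degree, a classical idea in stochastic stability \citep{khas}.

\begin{lemma}\label{lem:frac}
Let $\gamma=1$. If $S_k$ is obtained from $S_0$ by $k$ independent steps as in Lemma \ref{lem:step}, with arbitrary step sizes in $[0,\epsilon_*]$, then $\E|S_k|^{1/2}\le C|S_0|^{1/2}$.
\end{lemma}
\begin{proof}
It suffices to find a function $\Upsilon\asymp|S|^{1/2}$ with $\E\Delta\Upsilon\le0$. We choose absolute constants $r_0,\delta_0,\nu_0,\iota$ and then $\epsilon_*$, in this order. If $\nu\ge\nu_0$, then \eqref{eq:U} gives $\E\Delta U\le0$ for small $\epsilon_*$, and $\Upsilon=U^{1/4}$ works by Jensen's inequality.

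Suppose that $\nu<\nu_0$, and put $r=\sqrt{V(b)}/|a|$. Choose $r_0\ge1$ so that $r\ge r_0/2$ implies $|b|\ge5|a|$. Fix a smooth function $\Xi$ with $\Xi=1$ on $[0,r_0]$, $\Xi'>0$ on $(r_0,\infty)$, and $\Xi(r)=\sqrt r$ for $r\ge2r_0$. Set
\[
\Upsilon(a,b)=|a|^{1/2}\,\Xi(r),
\]
interpreted as $V^{1/4}$ when $a=0$. This function is homogeneous of degree $1/2$, is smooth and positive away from the origin, and does not depend on $s$ or $\lambda$.

When $r\le2r_0$, rescale so that $a=1$. Then $|S|\le C$, $|\Delta S|\le C\epsilon$, and $F^1\in[1/2,2]$ for small $\nu_0$. By \eqref{eq:a}, $-C\nu\epsilon\le\E\Delta a\le0$. If also $r\ge r_0/2$, then \eqref{eq:V} shows that the first-order drift of $\log r$ is at most $(-c+C\nu_0)\epsilon$. Consequently,
\begin{equation}\label{eq:first}
\nabla\Upsilon\cdot\E\Delta(a,b)\le-c\epsilon\,\Xi'(r)\qquad(r_0/2\le r\le2r_0).
\end{equation}
We distinguish four cases.

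\emph{(i) $r\le r_0/2$.} After the step, $r\le r_0$. So $\Upsilon=\sqrt a$ both before and after, and Jensen's inequality applies.

\emph{(ii) $r_0/2\le r\le2r_0$ and $\|G\|\le\delta_0$.} Here $|F^0|\ge4$, so $F^0F(x)\ge8$ for both signs $x$. For every sample, and small $\delta_0$ and $\epsilon_*$,
\[
\Delta V=-\epsilon(2\lambda+\tfrac12)F^0F(x)+O(\epsilon\delta_0+\epsilon^2)\le-3\epsilon .
\]
Meanwhile $|\Delta a|\le C\epsilon(\delta_0+\sqrt{\nu_0})$ by \eqref{eq:a}. For small $\delta_0$ and $\nu_0$, the ratio $r$ therefore cannot increase. The new value of $\Upsilon$ is at most $\Xi(r)\sqrt{1+\Delta a}$, and Jensen's inequality applies again.

\emph{(iii) $r_0/2\le r\le r_0+\iota$ and $\|G\|>\delta_0$.} For small $\nu_0$, \eqref{eq:a} gives $\E(\Delta a)^2\ge c\delta_0^2\epsilon^2$. So the second-order Taylor remainder of $\sqrt a$ has mean at most $-c\delta_0^2\epsilon^2$. The Hessian of $\Upsilon-\sqrt a$ is continuous and vanishes on $\{r\le r_0\}$. Its remainder is therefore at most half as large in absolute value, once $\iota$ and $\epsilon_*$ are small. The first-order term is nonpositive by \eqref{eq:first}.

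\emph{(iv) $r\ge r_0+\iota$.} Rescale so that $|S|=1$. The first-order term is at most $-c_\iota\epsilon$ for some $c_\iota>0$. This follows from \eqref{eq:first} when $r\le2r_0$, and from \eqref{eq:V} and $\Upsilon=V^{1/4}$ otherwise. The remainder is at most $C\epsilon^2$, so a small $\epsilon_*$ suffices.
\end{proof}

\begin{lemma}\label{lem:dim}
Under Assumption \ref{as:b}, $\cN(T)\le C(1+T^{1/3})$.
\end{lemma}
\begin{proof}
Embed the instruments in a cube in $\mathbb R^d$, and divide it into $l^d$ equal subcubes. On each, replace $\chi$ by its Taylor polynomial of degree $d-1$. This approximation has uniform error at most $Cl^{-d}$, and takes values in a subspace of dimension at most $Cl^d$. Hence $\sum_{i>j}\sigma_i\le Cj^{-2}$ and $\cN(T)\le j+CTj^{-2}$ for all $j\ge1$. Take $j=\lceil T^{1/3}\rceil$.
\end{proof}

\end{document}
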